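# Stragglers Can Contribute in Full: Exact Simulation of Noisy Synchronous Training in $\sqrt T$ Round Trips, Given Unlabeled Data That Covers the Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning (FL) avoids waiting for stragglers, at the price of stale updates and a bias toward fast clients. We show that distillation on unlabeled data can remove both defects exactly. Consider any synchronous training rule that adds Gaussian noise to the averaged gradient, at the level of an effective batch size $B$. Our method, FedDraft, outputs $T$ steps with exactly the distribution of the synchronous run, for every model, optimizer, data partition and pattern of delays.

Suppose also that a weighted soft labeling of the unlabeled set, at divergence at most $K$ from uniform, reproduces each client's gradients. Then the expected time lost to latency falls from $\tau_{\max}T$ to $O(\tau_{\max}+J\tau_{\rm avg}\sqrt{KBT})$, where $J$ is the number of dyadic delay classes. Each client evaluates at most $2T$ gradients in expectation.

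The count of $\sqrt{KBT}$ round trips is optimal up to logarithms among protocols that make polynomially many gradient queries, when $B$ is at least logarithmic and $KB\le T$. This lower bound already holds for approximating the last iterate of noisy gradient descent.

## 1 Introduction

Synchronous FL waits for its slowest client at every step. Asynchronous methods [2, 3] avoid the wait by running a different process, in which updates are outdated and fast clients are overrepresented. Wang, Ma and Chen [1] observed that the usual remedy for either defect aggravates the other. Their method, FedEcho, caches each client's logits on an unlabeled set, so that a straggler keeps influencing the model between reports.

FedEcho performs well in experiments, but its theory shows no gain from distillation. The distillation step size is of order $T^{-3/2}$, arrivals are assumed uniform, and the rate still depends on heterogeneity and on the maximum delay. We study the strongest form of its goal:

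> *Can unlabeled data free the server from most of its waiting while leaving **no trace of delay or client speed** in the trained model?*

The answer is yes for training rules that inject noise, provided the unlabeled set covers the clients. Examples of such rules are differentially private gradient descent, Langevin dynamics, and Adam on noisy gradients.

Our method uses cached logits to *draft* a stretch of training. A straggler checks the whole stretch in one round trip, and a randomized correction turns a prefix of it into an exact sample. A rejection is likely only when the draft was inaccurate, and inaccuracies teach the server about the straggler's data. There are only $K$ nats to learn, which limits the number of rejections.

Our contributions are as follows.

- **Exactness.** FedDraft has the same output law as synchronous training, with no assumption on data or delays (Theorem 4.3). Every guarantee for the synchronous output transfers unchanged.
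- **A square-root waiting time.** Under noise and coverage assumptions, the latency cost grows as the average delay times $\sqrt T$, up to the factor $J$ (Theorem 4.4). The result needs no smoothness, convexity, bounded heterogeneity or uniform arrivals. Imperfect coverage costs time and never accuracy.
- **A matching lower bound.** For gradient-query protocols with equal delays and at least logarithmic $B$, the dependence on horizon, noise and coverage is optimal up to logarithms (Theorem 4.7). Without coverage, or as the noise vanishes, nearly $T$ round trips are necessary.

Delay here means the latency of contacting a client. We do not reduce the clients' gradient computation, which stays within a factor of two in expectation. The paper is theoretical and contains no experiments.

## 2 Related Works

**Asynchronous FL.** FedBuff [2] buffers updates, and CA²FL [3] caches them. Malenia SGD [4] and Ringleader ASGD [5] attain the optimal time to a stationary point of a smooth heterogeneous objective when the server has no data. That time includes $\tau_{\max}$ times the iteration count of gradient descent. These results bound a gradient norm, whereas we reproduce a prescribed training process.

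**Distillation and server-side data.** FedDF [6] and FedEcho [1] distill client predictions on unlabeled inputs. Wang and Gao [7] invert stale updates into synthetic data and use it to estimate fresh updates. Jackson and Schulman [8] impute labels by matching gradients. Chayti and Karimireddy [9] obtain faster rates from a fixed auxiliary objective with a similar Hessian. Our logit update is multiplicative weights as used in private query release [10], including its version on public data [11].

**Speculative sampling.** Drafting followed by exact verification is the idea of speculative decoding [12]. Our verification rule is the block verification of Sun et al. [13]. Drafts trained online [14], nested drafts [15], and speculation for diffusions [16] are also known. Anari et al. [17] sample in $\widetilde O(\sqrt n)$ parallel rounds from any-order autoregressive and diffusion models, using an oracle for conditional marginals or means to build drafts. A training run provides no such oracle. Our square root comes from combining a Hellinger bound on block verification with the entropy of the distilled data.

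## 3 The Proposed Method: FedDraft

### 3.1 Preliminaries

The objective is $f=\frac1N\sum_{i=1}^N F_i$, where $F_i(x)=\mathbb E_{z\sim\mathcal D_i}\ell(x;z)$. An example $z=(u,y)$ has an input $u$ and one of $C$ labels $y$. Let $\phi(x;z)$ be the per-example gradient, possibly clipped.

Queried at $x$, client $i$ returns $g_i(x)$. This is either its exact average of $\phi$ or a minibatch estimate, drawn afresh from a law that depends only on $x$.

**Synchronous training.** A *training rule* consists of arbitrary maps $X_t$ and noise densities $W_x(\cdot\mid m)$. For $t=1,\dots,T$ it sets

$$
x_t=X_t(v_1,\dots,v_{t-1}),\qquad m_t=\frac1N\sum_{i=1}^N g_i(x_t),\qquad v_t\sim W_{x_t}(\cdot\mid m_t). \tag{1}
$$

Noisy gradient descent is the case $v_t\sim\mathcal N(m_t,\sigma^2I)$ and $x_{t+1}=x_t-\eta v_t$. Each model $x$ comes with a known inner product $\langle\cdot,\cdot\rangle_x$, specified in Assumption 4.1.

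**Delays.** A round trip to client $i$ may carry a list of models and has latency at most $\tau_i$. Write $\tau_{\max}$ and $\tau_{\rm avg}$ for the maximum and the average over clients. The *waiting time* is the total latency that the server sits through. Gradient evaluations are counted separately. Running (1) directly costs up to $\tau_{\max}T$.

Round each $\tau_i$ up to a power of two, and let $\bar\tau_1<\dots<\bar\tau_J$ be the values that occur. *Tier* $j$ consists of the clients with value $\bar\tau_j$, and $p_j$ is the fraction of all clients in it.

### 3.2 Drafting, Verification and Distillation

The server holds an unlabeled set $\mathcal U$. Let $\mathcal Z=\mathcal U\times[C]$, and let $\pi$ be uniform on $\mathcal Z$.

**Drafting.** For each tier, the server keeps a logit table $\theta_j:\mathcal Z\to\mathbb R$, initially zero. It defines weights in one of two ways:

$$
\text{(a)}\ \ \lambda_j=\operatorname{softmax}(\theta_j),\qquad\qquad \text{(b)}\ \ \lambda_j=(1+\theta_j)\,\pi .
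$$

The softmax runs over all of $\mathcal Z$. It therefore gives each input both a soft label and a weight, which says how much the tier has to say about that input. Version (b) allows signed weights. The draft gradient of the tier is

$$
\hat g_j(x)=\sum_{z\in\mathcal Z}\lambda_j(z)\,\phi(x;z).
$$

**Verification** [13]. Suppose a block of $k$ steps was drafted with $v_t\sim Q_t$, and the correct densities turn out to be $P_t$. Put $w_0=1$ and

$$
w_t=\min\Big\{1,\;w_{t-1}\frac{P_t(v_t)}{Q_t(v_t)}\Big\},\qquad c_t=\int\min\{Q_t,\,w_{t-1}P_t\}.
$$

With probability $w_k$, commit the whole block. Otherwise the block *fails*. In that case scan $t=k,k-1,\dots,1$, stopping at $t$ with probability $(w_{t-1}-c_t)/(1-c_t)$, where $0/0=1$. Commit the steps before $t$ unchanged. Commit step $t$ with $v_t$ redrawn from the density proportional to $(w_{t-1}P_t-Q_t)_+$. Since $w_0=1$, at least one step is always committed.

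**Algorithm 1 (FedDraft).** Given block lengths $n_1,\dots,n_J$, output $\mathrm{Run}(J,\emptyset,T,0)$.

The call $\mathrm{Run}(j,\text{history},n,\psi)$ extends the history by $n$ steps $(m_t,v_t)$. The fixed function $\psi$ stands in for the tiers above $j$. If $j=0$, generate the steps with $m_t=\psi(x_t)$ and $v_t\sim W_{x_t}(\cdot\mid m_t)$. Otherwise repeat the following until $n$ steps are committed.

1. Let $k$ be the smaller of $n_j$ and the number of steps remaining.
2. Draft $(m'_t,v_t)_{t\le k}\leftarrow \mathrm{Run}(j-1,\text{current history},k,\psi+p_j\hat g_j)$.
3. Send the $k$ drafted models to tier $j$ and wait for its average answers $g_{j,t}$. Set $e_t=g_{j,t}-\hat g_j(x_t)$ and $m_t=m'_t+p_je_t$.
4. Verify with $Q_t=W_{x_t}(\cdot\mid m'_t)$ and $P_t=W_{x_t}(\cdot\mid m_t)$. Append the committed pairs $(m_t,v_t)$ to the history.
5. Distill from the entire drafted block:
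$$
\theta_j(z)\leftarrow\theta_j(z)+\frac1{2n_j}\sum_{t=1}^k\langle e_t,\phi(x_t;z)\rangle_{x_t}. \tag{2}
$$

The tables persist across calls. In effect, the server and the faster tiers run ahead of a slower tier for one block, and roll back if that tier's answers require it.

**Server overhead.** The server stores $J$ logit tables and the blocks in progress. Drafting a step takes one pass over $\mathcal Z$, as does each term of (2). For Gaussian noise, computing $c_t$ and redrawing $v_t$ reduce to one-dimensional problems.

**Privacy.** Clients reveal only tier averages of gradients. The server sees these before noise is added, so it must be trusted. A differential privacy guarantee for (1) transfers to the output, but not to the transcript or the running time.

## 4 Theoretical Analysis

The assumptions come in two versions, matching the two versions of the weights.

**Assumption 4.1 (Noise at effective batch size $B$).** For all $x,m,m'$,

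$$
1-\int\sqrt{W_x(\cdot\mid m)\,W_x(\cdot\mid m')}\le \frac B8\,\|m-m'\|_x^2 .
$$

The norm is scaled so that, for all $x$,

- (a) $\|\phi(x;z)\|_x\le1$ for all $z\in\mathcal Z$; or
- (b) $\mathbb E_\pi\langle a,\phi(x;z)\rangle_x^2\le\|a\|_x^2$ for all vectors $a$.

Version (a) holds for gradients of norm at most $G$ and noise $\mathcal N(0,\sigma^2I)$, with $\|\cdot\|_x=\|\cdot\|/G$ and $B=G^2/\sigma^2$.

Version (b) holds for noise $\mathcal N(0,\Sigma(x)/B)$, where $\Sigma(x)\succeq\mathbb E_\pi\phi\phi^\top$ is positive definite and $\|a\|_x^2=a^\top\Sigma(x)^{-1}a$. This is Gaussian noise shaped like that of a minibatch of $B$ examples from $\pi$.

**Assumption 4.2 (Coverage).** For each client $i$ there is a distribution $\mu_i$ on $\mathcal Z$, unknown to the algorithm, such that

$$
\mathbb E\,\|g_i(x)-\mathbb E_{\mu_i}\phi(x;z)\|_x^2\le\zeta^2
$$

at every model $x$ that the rule can visit. It satisfies (a) $\mathrm{KL}(\mu_i\|\pi)\le K$, or (b) $\chi^2(\mu_i\|\pi)\le K$.

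The misfit $\zeta$ absorbs both minibatch noise and domain mismatch. The assumption places no bound on the differences between clients. In version (a), $K=\ln(C|\mathcal U|)$ is always admissible. Lemma C.4 gives $K=\ln(2\rho C)$ and $\zeta\to0$ as $|\mathcal U|$ grows, when $\mathcal U$ is sampled from a distribution that dominates the clients' inputs within a factor $\rho$.

**Theorem 4.3 (Exactness).** For every training rule, all client data, all delays and all block lengths, the sequence $(v_1,\dots,v_T)$ output by FedDraft has exactly the law defined by (1).

**Theorem 4.4 (Waiting time).** Suppose Assumptions 4.1 and 4.2 hold in the same version. Set $n_j=\max\{1,\lfloor T/\Lambda_j\rfloor\}$, where

$$
\Lambda_j=1+8Jp_j\sqrt{KBT}+32J^2p_j^2\zeta^2BT .
$$

Then each client evaluates at most $2T$ gradients in expectation. The expected waiting time is at most

$$
4\bar\tau_J+24\sum_{j=1}^J\bar\tau_j\min\{T,\Lambda_j\}
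=O\Big(\tau_{\max}+\tau_{\rm avg}\big(J\sqrt{KBT}+J^2\zeta^2BT\big)\Big).
$$

**Remark 4.5.** With equal delays and $\zeta=0$, FedDraft makes $O(1+\sqrt{KBT})$ round trips in expectation. This beats synchronous training once $T\gg KB$, and the latency per step tends to zero. For Langevin dynamics with gradients bounded by $G$ and inverse temperature $\beta$, we have $BT=G^2\beta\eta T/2$. The bound then depends on the simulated time $\eta T$, so refining the step size does not increase it.

The theorem also converts stochastic gradient complexity into round complexity.

**Corollary 4.6.** Suppose that delays are equal, clients return exact gradients of $F_i$, $\|\phi\|\le G$, and Assumption 4.2(b) holds with $\zeta=0$. Then any method that makes $T$ calls to an unbiased gradient oracle for $f$ with variance at most $2G^2$ can be run in $O(1+\sqrt{KT})$ expected round trips.

*Proof.* Fix the method's own random bits. Apply Theorems 4.3 and 4.4 with $B=1$ and $\Sigma(x)=\mathbb E_\pi\phi\phi^\top+(G^2/d)I$, where $d$ is the dimension. The trace of $\Sigma(x)$ is at most $2G^2$. ∎

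For example, a convex $f$ on a domain of diameter $D$ is minimized to expected accuracy $\varepsilon$ in $O(1+\sqrt K\,GD/\varepsilon)$ round trips. Without server data, batches of gradient queries need $\Omega(G^2D^2/\varepsilon^2)$ rounds in high dimension [18].

For the lower bound, a *$q$-query protocol* knows the loss, the training rule and $\mathcal U$. It accesses each client's data only through exact gradient queries, at most $q$ per client in expectation. Computation, local adaptivity and message sizes are unrestricted. In particular, clients may take local steps and send logits.

**Theorem 4.7 (Lower bound).** There are absolute constants $c_1,c_2>0$ with the following property. Let $K\ge0$, $\zeta\in[0,1]$, $q\ge1$ and $h=\lceil\log_2(1000N^2qT)\rceil$. Suppose $B=G^2/\sigma^2\ge c_2h$. Suppose also that the messages of $pN\ge2$ clients take time at least $\tau$ to arrive.

Then there are a $G$-Lipschitz loss, a set $\mathcal U$, a constant step size, and a family of client distributions satisfying Assumptions 4.1(a) and 4.2(a), for which the following holds. If a $q$-query protocol samples the last iterate of $T$-step noisy gradient descent within total variation $1/2$ on every member, then on some member its expected time is at least

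$$
\frac{\tau}{7}\left\lfloor\frac{c_1}{h^2}\,\min\Big\{T,\ \ p\sqrt{KBT}+p^2\zeta^2BT,\ \ p^2BT\Big\}\right\rfloor .
$$

**Remark 4.8.** For equal delays, take $p=1$. With polynomial $q$, the bound matches $\min\{T,\sqrt{KBT}+\zeta^2BT\}$ from Theorem 4.4 up to logarithms. It becomes $\widetilde\Omega(T)$ round trips when $\zeta=1$, and also when $K>0$ and $\sigma\to0$. So neither assumption can be dropped.

The average delay is also the right quantity. Sort the delays as $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$, and suppose $\tau_{(1)}\le2\tau_{(2)}$. Summing a harmonic series gives

$$
\tau_{\rm avg}\le(1+\ln N)\max_{k\ge2}\frac kN\,\tau_{(k)} .
$$

Hence, when $T\ge\max\{KB,N^2K/B\}$, the term $\tau_{\rm avg}\sqrt{KBT}$ is necessary up to logarithms and an additive $O(\tau_{\max})$.

## 5 Conclusions

For noisy training with a covering unlabeled set, staleness and fast-client bias can be removed together. Using distilled logits as a draft reproduces synchronous training exactly, and the number of round trips grows as the square root of the horizon. Two questions remain open: whether the logarithmic gaps can be closed, and whether further structure in the loss lets a client with slow hardware verify fewer than order $T$ gradients.

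## References

[1] Y. Wang, F. Ma, J. Chen. Stragglers can contribute more: Uncertainty-aware distillation for asynchronous federated learning. arXiv, 2025.

[2] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022.

[3] Y. Wang et al. Tackling the data heterogeneity in asynchronous federated learning with cached update calibration. ICLR, 2024.

[4] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[5] A. Maranjyan, P. Richtárik. Ringleader ASGD. arXiv:2509.22860.

[6] T. Lin, L. Kong, S. Stich, M. Jaggi. Ensemble distillation for robust model fusion in federated learning. NeurIPS, 2020.

[7] H. Wang, W. Gao. Tackling intertwined data and device heterogeneities in federated learning with unlimited staleness. arXiv:2309.13536.

[8] J. Jackson, J. Schulman. Semi-supervised learning by label gradient alignment. arXiv:1902.02336.

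[9] E. M. Chayti, S. P. Karimireddy. Optimization with access to auxiliary information. TMLR, 2024.

[10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[11] T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. ICML, 2021.

[12] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[13] Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.

[14] X. Liu et al. Online speculative decoding. ICML, 2024.

[15] B. Spector, C. Ré. Accelerating LLM inference with staged speculative decoding. arXiv, 2023.

[16] V. De Bortoli, A. Galashov, A. Gretton, A. Doucet. Accelerated diffusion models via speculative sampling. ICML, 2025.

[17] N. Anari et al. Parallel sampling via autospeculation. arXiv, 2025.

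[18] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[19] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[20] E. Abbe, C. Sandon. On the universality of deep learning. NeurIPS, 2020.

## Appendix A. Analysis of FedDraft

### Proof of Theorem 4.3

Define the *$(j,\psi)$-process* as (1) with

$$
m_t=\psi(x_t)+\sum_{l\le j}p_l\,g_{l,t},
$$

where $g_{l,t}$ is a fresh average answer of tier $l$ at $x_t$. We claim that, from any history and any state of the tables, $\mathrm{Run}(j,\cdot,n,\psi)$ returns $n$ steps of this process. The theorem is the case $j=J$, $\psi=0$.

We use induction on $j$, and within it on $n$. The cases $j=0$ and $n=0$ are immediate.

Consider the first block of a call. The table $\theta_j$ does not change while the block is drafted. By induction on $j$, the draft follows the $(j-1,\psi+p_j\hat g_j)$-process.

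Given the draft, the answers $g_{j,t}$ are independent, with laws depending only on $x_t$. The joint law is therefore unchanged if we draw each $g_{j,t}$ just before $v_t$. This is the setting of Lemma C.1, and its correct steps are the steps of the $(j,\psi)$-process.

The block commits at least one step. By induction on $n$, the rest of the call produces correct steps conditionally on everything so far, including the discarded part of the draft and the updated tables. Lemma C.1 completes the induction. Arrival times affect no decision of the algorithm, so they do not affect its output. ∎

### Proof of Theorem 4.4

Over the whole execution, let $R_j$ be the number of blocks sent to tier $j$, let $S_j$ be their total length, and let $Z_j$ be the number that fail. Put $R_{J+1}=1$ and $S_{J+1}=T$.

Level $j$ is called $R_{j+1}$ times and must commit $S_{j+1}$ steps in total, so $S_j\ge S_{j+1}\ge T$. All these variables are bounded, because every block commits a step.

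**Bounding failures.** Let block $b$ of tier $j$ have length $k_b$. Let $f_b$ be its probability of failing, conditional on the state just before it is drafted. Since $m_t-m_t'=p_je_t$, Lemmas C.2 and C.3 give

$$
\mathbb E\sum_b f_b^2\le Bp_j^2\big(4Kn_j+2\zeta^2\,\mathbb ES_j\big)=:V_j . \tag{3}
$$

If $n_j\ge2$, then $n_j\le T/\Lambda_j$. This implies $4Bp_j^2Kn_j^2\le T/(16J^2)$ and $2Bp_j^2\zeta^2n_j\le1/(16J^2)$. Therefore

$$
n_jV_j\le\frac{\mathbb ES_j}{8J^2}\qquad\text{if }n_j\ge2. \tag{4}
$$

**Bounding work.** If $n_j=1$, nothing is discarded and $S_j=S_{j+1}$. Otherwise a failed block discards fewer than $k_b$ steps. Using $\sum_bk_b^2\le n_jS_j$, Cauchy–Schwarz, (3) and (4),

$$
\mathbb ES_j-\mathbb ES_{j+1}\le\mathbb E\sum_bk_bf_b\le\sqrt{n_j\,\mathbb ES_j\,V_j}\le\frac{\mathbb ES_j}{2J}.
$$

It follows that $\mathbb ES_j\le(1-\frac1{2J})^{-J}T\le2T$ for every $j$. This is the bound on gradient evaluations.

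**Bounding round trips.** A block that does not fail either has full length or ends its call. Hence

$$
R_j\le S_{j+1}/n_j+R_{j+1}+Z_j .
$$

For $n_j\ge2$, (3) and (4) give

$$
\mathbb EZ_j\le\sqrt{\mathbb ER_j\,V_j}\le\tfrac14\mathbb ER_j+V_j\le\tfrac14\mathbb ER_j+T/n_j .
$$

Combining the last two displays yields

$$
\mathbb ER_j\le\tfrac43\,\mathbb ER_{j+1}+4T/n_j . \tag{5}
$$

For $n_j=1$ we have $R_j=S_{j+1}$, so (5) holds as well.

**Merging the pieces.** The expected waiting time is at most $A=\sum_j\bar\tau_j\mathbb ER_j$. Multiply (5) by $\bar\tau_j$, sum over $j$, and use $\bar\tau_j\le\bar\tau_{j+1}/2$ for $j<J$:

$$
A\le\tfrac23A+\tfrac43\bar\tau_J+4\sum_j\bar\tau_jT/n_j .
$$

Since $T/n_j\le\min\{T,2\Lambda_j\}$, the explicit bound follows. The simplified form uses $\sum_j\bar\tau_j\le4\tau_{\max}$ and $\sum_j\bar\tau_jp_j^2\le\sum_j\bar\tau_jp_j\le2\tau_{\rm avg}$. ∎

## Appendix B. Proof of Theorem 4.7

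We hide a chain of keys in weak biases of the data. Noisy gradient descent reads the keys one after another, whereas a protocol needs a round trip for every two keys. Alternating a chain between two groups of clients follows [19]. Making gradient descent execute a program is in the spirit of [20]. All implicit constants below are absolute.

**The data.** We choose $n$ and $\delta\in(0,1]$ later. Draw independent uniform keys $\kappa_1,\dots,\kappa_n\in\{0,1\}^h$, and set $\kappa_0=0$. Inputs are vectors $u\in\{-1,0,1\}^I$, where $I=[n]\times\{0,1\}^h\times[h]$. Labels are $y=\pm1$.

Form two disjoint groups of $\lfloor pN/2\rfloor$ slow clients, called *odd* and *even*. Each is a fraction $p'\ge p/3$ of all clients. At every client, $y$ is uniform, and the products $yu_a$ are independent signs, independent of $y$. At a client whose group has the parity of $r$,

$$
\mathbb E\,[\,y\,u_{(r,\kappa_{r-1},b)}\,]=\delta\,(2\kappa_r(b)-1),\qquad b\in[h].
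$$

All other means are zero.

**A program.** A state is an integer vector $s$ consisting of:

- a clock in $[0,T]$;
- a probe in $\{-1,0,1\}$;
- a counter in $[-\nu,\nu]$;
- two registers of $h$ bits.

The initial state is $0$. Key $r$ will be stored in register $r\bmod2$. For $r=1,\dots,n$ and $b=1,\dots,h$, the program repeats three steps $\nu$ times:

1. *Read* the input coordinate $a(s)=(r,\ \text{register }(r-1)\bmod2,\ b)$.
2. *Round* the reading to a sign, stored in the probe.
3. *Add* the probe to the counter and clear the probe.

It then writes $\mathbf 1\{\text{counter}>0\}$ into bit $b$ of register $r\bmod2$, and spends $\nu$ steps moving the counter toward zero, one unit at a time. After the last key it idles.

The clock advances at every step and determines $r$, $b$ and the type of step. Let $\Delta(s)$ be the prescribed change of state, where for read and round steps it only advances the clock. Then $\|\Delta(s)\|\le\sqrt3$.

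**The loss.** Let $\chi$ be a smooth radial cutoff, equal to $1$ on $\|w\|\le1/3$ and to $0$ on $\|w\|\ge0.45$. Write $w=x-s$, and let $w_\circ$ be its probe coordinate. Define

$$
\ell(x;u,y)=\frac1\eta\sum_s\chi(w)\Big[\tfrac12\|w\|^2-\langle\Delta(s),w\rangle-\mathbf 1_{\rm round}(s)\,|w_\circ|-\tfrac18\mathbf 1_{\rm read}(s)\,y\,u_{a(s)}w_\circ\Big].
$$

At the kink of $|w_\circ|$ we use derivative zero. The summands have disjoint supports, so a gradient query involves at most one input coordinate.

The four terms, each multiplied by $\chi$, have Lipschitz constants whose sum is at most an absolute constant $C_0$. Choose the step size $\eta=C_0/G$. Then $\ell$ is $G$-Lipschitz.

**Gradient descent executes the program.** Start at $x_1=0$. Suppose that $\|x_t-s\|\le1/4$ and that the previous key is stored correctly. Then

$$
x_{t+1}=s+\Delta(s)+\Big[\mathbf 1_{\rm round}\operatorname{sign}(w_\circ)+\mathbf 1_{\rm read}\,\frac{p'\delta}{8}\,(2\kappa_r(b)-1)\Big]e_\circ-\frac{C_0}{\sqrt B}\,\xi_t ,
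$$

where $e_\circ$ is the probe direction and $\xi_t$ is standard Gaussian.

The dimension is $2h+3$, and $2^h\ge1000T$. For large enough $c_2$, all $T$ noise terms therefore have norm at most $1/8$ with probability at least $0.95$. On this event, each iterate stays within $1/4$ of the program's state.

Given the correct previous key, a reading depends only on the noise of its own step. Its sign is right with probability $\frac12+\Omega(\min\{1,p\delta\sqrt B\})$. By Hoeffding's inequality, a suitable

$$
\nu=\Theta\Big(h\Big(1+\frac1{p^2\delta^2B}\Big)\Big)
$$

makes each majority wrong with probability at most $2^{-h}$.

The program needs at most $5nh\nu$ steps. If $5nh\nu\le T$, a union bound shows that rounding the last iterate reveals $\kappa_n$ with probability at least $0.9$.

**Parameters.** There are two ways to satisfy Assumption 4.2(a).

- Take $\mathcal U=\{\pm1\}^I$, $\mu_i=\mathcal D_i$ and $\delta=\min\{1,\sqrt{K/(nh)}\}$. The misfit is zero, and $\mathrm{KL}(\mu_i\|\pi)\le nh\delta^2\le K$. The constraint $5nh\nu\le T$ holds if $n\le c\min\{T,\,p\sqrt{KBT},\,p^2BT\}/h^2$, for a small constant $c$.
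- Take $\mathcal U=\{0\}$, $\mu_i=\pi$ and $\delta=\zeta$. The divergence is zero, and the misfit is at most $\zeta$. The constraint holds if $n\le c\min\{T,\,p^2\zeta^2BT\}/h^2$.

With $c_1=c/2$, the better choice allows $n$ to equal the integer part in the theorem. We may assume $n\ge1$.

**A protocol learns at most two keys per period.** Let period $l$ be the time interval $[(l-1)\tau,l\tau)$, and put $l_0=\lfloor(n-1)/2\rfloor$. Cap each client at $20Nq$ queries. By Markov's inequality, this changes the execution with probability at most $0.05$.

Consider a modified execution in which queries in period $l$ are answered as if all coordinates with $r>2l$ had mean zero. A slow client's query in period $l$ depends only on its own answers and on other slow clients' answers from earlier periods. The remaining clients' answers carry no information about the keys. Given the protocol's random bits, we have two cases.

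- At an odd client, the query is a function of $\kappa_1,\dots,\kappa_{2l-1}$. Its true answer differs only if it involves a coordinate $(r,\kappa_{r-1},b)$ with $r-1\ge2l$.
- At an even client, the query is a function of $\kappa_1,\dots,\kappa_{2l}$. Its true answer differs only if it involves such a coordinate with $r-1\ge2l+1$.

In both cases the query must guess an independent key, which has probability at most $2^{-h}$. The real and modified executions agree until such a guess occurs.

An output produced before time $(l_0+1)\tau$ uses only slow answers from periods up to $l_0$. In the modified execution it is independent of $\kappa_n$, because $2l_0<n$. So the real protocol outputs $\kappa_n$ before that time with probability at most

$$
0.05+(20N^2q+1)2^{-h}\le0.1 .
$$

Total variation at most $1/2$ forces the output to reveal $\kappa_n$ with probability at least $0.4$. With probability at least $0.3$, the protocol therefore takes time at least $(l_0+1)\tau\ge n\tau/2$. For some fixed keys, its expected time is at least $0.15\,n\tau\ge n\tau/7$. ∎

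## Appendix C. Supporting Lemmas

The first two lemmas concern a block generated as follows. Given the past, a pair $(m'_t,m_t)$ is drawn from a law that depends only on $v_1,\dots,v_{t-1}$. Then $v_t\sim Q_t=W_{x_t}(\cdot\mid m'_t)$. A step is *correct* if $m_t$ is drawn from its marginal under that law and $v_t\sim P_t=W_{x_t}(\cdot\mid m_t)$.

Lemma C.1 is the validity of block verification [13]. We prove it to cover continuous outputs and random means.

**Lemma C.1.** If the committed steps are followed by correct steps, the resulting sequence has the law of a sequence of correct steps.

*Proof.* Let $\mathcal F_t$ be generated by the first $t$ draft steps, and let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$ and $(m'_t,m_t)$. Note that $\mathbb E[w_t\mid\mathcal F_t^-]=c_t$. Let $A_t$ be the event that the first $t$ draft steps are committed without redrawing.

We claim that $\Pr(A_t\mid\mathcal F_t)=w_t$. This holds for $t=k$. Suppose it holds for $t$. Given $\mathcal F_t^-$, the scan then reaches $t$ with probability $1-c_t$, and it stops there with probability $w_{t-1}-c_t$. Hence

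$$
\Pr(A_{t-1}\mid\mathcal F_t^-)=c_t+(w_{t-1}-c_t)=w_{t-1}. \tag{6}
$$

The right side is $\mathcal F_{t-1}$-measurable, which proves the claim for $t-1$.

Now condition on $\mathcal F_{t-1}$ and $A_{t-1}$. By (6), the law of $(m'_t,m_t)$ is unchanged. Since $\int(w_{t-1}P_t-Q_t)_+=w_{t-1}-c_t$, the committed $v_t$ has density

$$
\frac{\min\{Q_t,w_{t-1}P_t\}+(w_{t-1}P_t-Q_t)_+}{w_{t-1}}=P_t .
$$

So step $t$ is correct on $A_{t-1}$. Off $A_{t-1}$ it comes from the continuation, and is correct by hypothesis. ∎

The next lemma shows that drafting errors accumulate in quadrature. This is what makes the exponent $1/2$ possible.

**Lemma C.2.** Under Assumption 4.1,

$$
\Pr(\text{the block fails})^2\le B\sum_{t=1}^k\mathbb E\,\|m_t-m'_t\|_{x_t}^2 .
$$

*Proof.* Let $r_t=P_t(v_t)/Q_t(v_t)$ and $a_t=\int\sqrt{P_tQ_t}$. Truncation at $1$ gives $(1-\sqrt{w_t})^2\le(1-\sqrt{w_{t-1}r_t})^2$. Given $\mathcal F_t^-$, the mean of $\sqrt{r_t}$ is $a_t$, and the mean of $r_t$ is at most $1$. Therefore

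$$
\mathbb E\big[(1-\sqrt{w_t})^2\mid\mathcal F_t^-\big]\le1-2a_t\sqrt{w_{t-1}}+w_{t-1}\le(1-\sqrt{w_{t-1}})^2+2(1-a_t).
$$

Summing over $t$ and applying Assumption 4.1 gives

$$
\mathbb E(1-\sqrt{w_k})^2\le\frac B4\sum_t\mathbb E\|m_t-m'_t\|_{x_t}^2 .
$$

The failure probability is $\mathbb E(1-w_k)\le2\,\mathbb E(1-\sqrt{w_k})$. Cauchy–Schwarz finishes the proof. ∎

**Lemma C.3.** Under Assumptions 4.1 and 4.2, summing over all steps ever sent to tier $j$,

$$
\mathbb E\sum_t\|e_t\|_{x_t}^2\le4Kn_j+2\zeta^2\,\mathbb ES_j .
$$

*Proof.* Let $\mu$ be the average of the $\mu_i$ in the tier, and let $\epsilon_t=g_{j,t}-\mathbb E_\mu\phi(x_t;z)$. By convexity, $\mu$ has divergence at most $K$, and each fresh answer satisfies $\mathbb E\|\epsilon_t\|_{x_t}^2\le\zeta^2$.

Use the potential $\Phi=\mathrm{KL}(\mu\|\lambda_j)$ in version (a), and $\Phi=\frac12\sum_z(\mu(z)-\lambda_j(z))^2/\pi(z)$ in version (b). In both cases $\Phi\ge0$, and initially $\Phi\le K$.

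Let $\vartheta$ be the increment in (2), and put $H=\frac1{2n_j}\sum_t\|e_t\|$. Here and below, norms are taken at $x_t$. In version (a), $\|\vartheta\|_\infty\le H$, so Hoeffding's lemma gives

$$
\Phi-\Phi^{\rm new}=\mathbb E_\mu\vartheta-\ln\mathbb E_{\lambda_j}e^{\vartheta}\ge\sum_z(\mu-\lambda_j)(z)\,\vartheta(z)-\tfrac12H^2 .
$$

In version (b), $\|\vartheta\|_{L^2(\pi)}\le H$, and expanding the square gives the same lower bound.

The sum on the right equals

$$
\frac1{2n_j}\sum_t\langle e_t,e_t-\epsilon_t\rangle\ \ge\ \frac1{2n_j}\sum_t\Big(\tfrac34\|e_t\|^2-\|\epsilon_t\|^2\Big).
$$

Since the block has at most $n_j$ steps, $\frac12H^2\le\frac1{8n_j}\sum_t\|e_t\|^2$. Thus

$$
\Phi-\Phi^{\rm new}\ge\frac1{4n_j}\sum_t\big(\|e_t\|^2-2\|\epsilon_t\|^2\big).
$$

Sum over blocks and take expectations. ∎

**Lemma C.4.** Suppose that:

- clients return exact averages of $\phi$, and $\|\phi(x;z)\|_x\le1$ on all examples;
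- the rule visits only models from a fixed set of size $2^b$;
- each client's input distribution has density at most $\rho$ with respect to a distribution $\mathcal Q$.

Let $\mathcal U$ be a list of $M\ge8\rho\ln(2N/\gamma)$ independent draws from $\mathcal Q$. With probability at least $1-\gamma$, Assumption 4.2(a) holds with

$$
K=\ln(2\rho C),\qquad \zeta^2=O\Big(\frac{\rho\,(b+\ln(2N/\gamma))}{M}\Big).
$$

*Proof.* Fix a client with input density $r_i$. For the analysis only, keep each $u\in\mathcal U$ with probability $r_i(u)/\rho$, and label it from $\mathcal D_i(\cdot\mid u)$. By a Chernoff bound, the number $M_i$ kept is at least $M/(2\rho)$, except with probability $\gamma/(2N)$. Given $M_i$, the kept examples are independent draws from $\mathcal D_i$.

Let $\mu_i$ be uniform on them. Then $\mathrm{KL}(\mu_i\|\pi)=\ln(MC/M_i)\le\ln(2\rho C)$.

For a fixed $x$, the error $\|g_i(x)-\mathbb E_{\mu_i}\phi(x;z)\|_x$ has mean at most $M_i^{-1/2}$. By McDiarmid's inequality, it exceeds its mean by $a$ with probability at most $e^{-M_ia^2/2}$. Take $a^2=2\ln(2^{b+1}N/\gamma)/M_i$, and apply a union bound over models and clients. ∎
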